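# The Multivariable Covariance Extension Equation: Sharp Conditions for Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariable Covariance Extension Equation of Cui and Lindquist is a Riccati-type equation for real $\ell\times\ell$ analytic interpolants with a prescribed matrix polynomial $\Sigma$ of spectral zeros. Their main theorem asserts that it has an admissible solution for all feasible data whenever $\Sigma$ is stable and has equal observability indices. We show that this is false for every $\ell\ge2$ and every choice of nodes, and we prove a sharp replacement. For equal indices, a solution exists if an explicit distance from $\Sigma$ to the scalar polynomials, measured in a metric computed from the data, is at most one. The constant one cannot be increased. Under a stronger explicit condition the solution is unique. We also prove that $\Sigma$ can be prescribed for all data if and only if it is scalar, that for $\ell\geq 2$ only the data of a constant function admit every $\Sigma$, and that unequal indices fail on open sets of data arbitrarily close to these.

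## I. Introduction

Let $\zeta_0=0,\zeta_1,\dots,\zeta_n$, $n\ge1$, be points in the open unit disc $\mathbb D$, listed with multiplicity and placed symmetrically about the real axis. We seek a real rational $\ell\times\ell$ function $F$ of McMillan degree at most $\ell n$, analytic in $\overline{\mathbb D}$, with $F+F^*>0$ on the unit circle $\mathbb T$, such that

$$\frac1{k!}F^{(k)}(z_j)=W_{jk}\tag{1}$$

at each distinct node $z_j$, for all $k$ less than its multiplicity. The data $W=(W_{jk})$ are self-conjugate and normalized by $F(0)=\frac12I$. We write $\mathcal W_+$ for the open set of data that have such an interpolant when the degree bound is dropped. These are the data with a positive definite generalized Pick matrix [1]. The data of $F\equiv\frac12I$ are called *trivial*.

When $\ell=1$ and all nodes are at the origin, this is Kalman's rational covariance extension problem [2]. Its solutions correspond bijectively to stable polynomials of spectral zeros [3], [4], and they can be computed from the Covariance Extension Equation (CEE) of Byrnes and Lindquist [5].

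For $\ell\ge2$, existence and uniqueness are known when the zeros are given by a scalar polynomial, $\Sigma=\sigma I$ [6], [7], [8]. More general zero structures are studied in [9]. Zhu and Baggio [10], extending a result in [3], proved existence for an arbitrary coercive matrix numerator spectrum. In their formulation the constant term of the denominator is unknown, so $\Sigma$ is assigned only up to an unknown constant similarity.

Cui and Lindquist [1] derived a multivariable CEE in which $\Sigma$ itself is prescribed. Their main result [1, Theorem 13] states that it has an admissible solution for every $W\in\mathcal W_+$ and every stable $\Sigma$ with equal observability indices, and this is invoked again in [11]. However, the derivation in [1] only shows that an interpolant, if one exists, solves the equation. For $\ell=2$ and $n=1$ the equation can take the form

$$P=\Sigma_1(P-P^2)\Sigma_1'+\tfrac14I,\qquad \Sigma_1=\begin{bmatrix}0&3\\0&0\end{bmatrix}.$$

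Here the hypotheses hold, but the only solution is $P=\operatorname{diag}(\frac{31}{16},\frac14)$, which violates the admissibility condition $P<I$ (see Section V). To our knowledge, existence has so far been established only for scalar $\Sigma$ [1, Theorem 14].

In this paper we prove the following, for arbitrary nodes.

1. For equal indices, the full conclusion of [1, Theorem 13] holds whenever an explicit number $\delta$, which vanishes for scalar $\Sigma$, satisfies $\delta\le1$ (Theorem 5). Under a stronger condition the solution is unique (Theorem 6). The conditions involve no constants depending on $\ell$ or $n$.
2. For $\ell\ge2$ the bound $\delta\le1$ is the best possible. It is also asymptotically exact for every nonscalar $\Sigma$ near the maximum-entropy choice (Theorem 10).
3. Every nonscalar $\Sigma$ fails on an open set of data (Theorem 9). For $\ell\ge2$, all nontrivial data fail for some $\Sigma$ with equal indices (Theorem 11).
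4. The restriction to equal indices, which enters [1] through the invertibility of a matrix, is intrinsic to the interpolation problem (Proposition 8).

Section II recalls the CEE and reduces it to a moment problem. Section III treats existence and uniqueness, using topological degree as in [3], [4], [10]. The new ingredient is a lower bound on the innovation covariance, which in the present formulation can degenerate. Section IV determines the limits of solvability. Section V gives two examples, and Section VI concludes.

## II. Preliminaries

A prime denotes transposition, and $\int$ is the normalized integral over $\mathbb T$. The $k$th Taylor coefficient of a function $X$ is $X_k$. For a real row vector $v$ and $Y\ge0$ we write $\|v\|_Y^2=vYv'$. Our polynomials are the reversed polynomials of [1].

### A. The Covariance Extension Equation

Given observability indices $\mathbf t=(t_1,\dots,t_\ell)$ with sum $\ell n$, let $\mathcal S_{\mathbf t}$ be the set of real $\ell\times\ell$ polynomials that equal $I$ at the origin, are nonsingular in $\overline{\mathbb D}$, and have $i$th row of degree at most $t_i$. If all $t_i=n$, we write $\mathcal S_n$.

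For $\Sigma\in\mathcal S_{\mathbf t}$, a *$\Sigma$-interpolant* is a function $F=\frac12A^{-1}B$, with $A,B\in\mathcal S_{\mathbf t}$, that satisfies (1) and

$$AB^*+BA^*=2\,\Sigma\Omega\Sigma^*\quad\text{on }\mathbb T\tag{2}$$

for some $\Omega>0$. The matrix $\Omega$ is $RR'$ in [1]. Then $A^{-1}\Sigma\Omega^{1/2}$ is an outer spectral factor of $F+F^*$, so $F$ determines $\Omega$, $A$ and $B$. The condition that $B$ be nonsingular is automatic, since $F+F^*>0$ in $\overline{\mathbb D}$.

Now let $\Sigma\in\mathcal S_n$. For a polynomial $X$ of degree at most $n$, let $\mathbf X$ be the block column formed from $X_1,\dots,X_n$. Let $J$ be the block upward shift, $H=[I\ 0\ \cdots\ 0]$ and $\Gamma=J-\boldsymbol\Sigma H$.

The data determine the jets of $T=(F+\frac12I)^{-1}(F-\frac12I)$ at the nodes. If $\deg Q\le n$ and $Q(0)=I$, let $G$ be the polynomial of degree at most $n$ that has the same jets as $QT$. Then $G(0)=0$, and $\mathbf G=u+U\mathbf Q$ for a matrix $u$ and a linear map $U$ depending only on $W$. Up to the ordering of the state coordinates, the CEE of [1] is

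$$P=\Gamma(P-PH'HP)\Gamma'+\mathbf G\mathbf G',\qquad \mathbf G=u+U(\boldsymbol\Sigma+\Gamma PH').\tag{3}$$

A solution is *admissible* if $P\ge0$ and $HPH'<I$. The algebra in the next lemma is that of [1], [5]. We include it because we need both directions.

**Lemma 1.** *Let $\Sigma\in\mathcal S_n$ and $W\in\mathcal W_+$. The formulas*

$$\mathbf Q=\boldsymbol\Sigma+\Gamma PH',\quad A=Q-G,\quad B=Q+G,\quad \Omega=I-HPH'\tag{4}$$

*define a bijection between the admissible solutions of (3) and the $\Sigma$-interpolants. Moreover, $\deg F=\operatorname{rank}P$.*

*Proof.* Put $\Pi(z)=[I\ \ zI\ \cdots\ z^{n-1}I]$, so that $\Pi=H+z\Pi J$. Comparison of coefficients shows that the identity

$$Q(z)Q(w)'-G(z)G(w)'-\Sigma(z)\Omega\Sigma(w)'=(1-zw)\Pi(z)P\Pi(w)'\tag{5}$$

is equivalent to the three equations

$$\Omega=I-HPH',\quad \mathbf Q-\boldsymbol\Sigma\Omega=JPH',\quad \mathbf Q\mathbf Q'-\mathbf G\mathbf G'-\boldsymbol\Sigma\Omega\boldsymbol\Sigma'=JPJ'-P.$$

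Since $J=\Gamma+\boldsymbol\Sigma H$, these are the formulas for $\Omega$ and $\mathbf Q$ in (4) and the first equation in (3). The relation $\mathbf G=u+U\mathbf Q$ says that $B-2AF$ vanishes at the nodes, with multiplicity, for any interpolant $F$ of $W$.

Let $P$ be admissible. Taking $w=\bar z$ in (5) gives $AB^*+BA^*>0$ in $\overline{\mathbb D}$, as well as (2). Hence $A,B\in\mathcal S_n$, and $\frac12A^{-1}B$ is a $\Sigma$-interpolant.

Conversely, given a $\Sigma$-interpolant, put $Q=\frac12(A+B)$ and $G=\frac12(B-A)$. By (2), the left side of (5) vanishes when $zw=1$. Thus (5) holds for a unique real symmetric $P$, which solves (3). With $\mathcal A=J-\mathbf AH$ and $K=\boldsymbol\Sigma-\mathbf A$, the three equations above yield

$$P=\mathcal AP\mathcal A'+K\Omega K'.$$

The companion matrix $\mathcal A$ is stable, so $P\ge0$, and $\operatorname{rank}P$ is the dimension of the reachable subspace of $(\mathcal A,K)$. Since $(H,\mathcal A)$ is observable and $A^{-1}\Sigma=I+zH(I-z\mathcal A)^{-1}K$, this dimension is the McMillan degree of the outer spectral factor of $F+F^*$. That degree equals $\deg F$ [12, Chapter 6]. ∎

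### B. Reduction to covariance matching

Define the real polynomials

$$d(z)=\prod_{j=1}^n(1-\bar\zeta_jz),\qquad \beta(z)=\prod_{j=1}^n(z-\zeta_j).$$

For a real $F$, analytic in $\overline{\mathbb D}$ and with $F(0)$ symmetric, set

$$\Phi=\frac{F+F^*}{|d|^2},\qquad C_k=\int \bar z^k\Phi,\quad k=0,\dots,n.\tag{6}$$

**Lemma 2.** *Two such functions have the same jets at the nodes if and only if they have the same moments $C=(C_0,\dots,C_n)$.*

*Proof.* Let $\Delta$ be their difference, and note that $|d|^2=z^{-n}d\beta$ on $\mathbb T$. If $\Delta=z\beta X$ with $X$ analytic, then $\Delta/|d|^2=z^{n+1}X/d$, so the moments agree.

If the moments agree, then $(\Delta+\Delta^*)/|d|^2=z^{n+1}X+(z^{n+1}X)^*$ with $X$ analytic. Hence $\Delta-z\beta dX$ is a skew-Hermitian constant. It equals the symmetric matrix $\Delta(0)$ and is therefore zero. ∎

Call $C$ *positive* if its block Toeplitz matrix is positive definite. On polynomials of degree at most $n$, the form $\langle p,q\rangle=\int p\Phi q^*$ depends only on $C$, and it is positive definite when $C$ is positive.

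For positive $C$, the forward and backward predictors are the polynomials $A_\circ$ and $\tilde A_\circ$ of degree at most $n$ defined by

$$A_\circ(0)=I,\quad \langle A_\circ,z^kI\rangle=0\quad(1\le k\le n),$$

$$(\tilde A_\circ)_n=I,\quad \langle\tilde A_\circ,z^kI\rangle=0\quad(0\le k<n).$$

Put $\Omega_\circ=\langle A_\circ,A_\circ\rangle>0$. These quantities are obtained from the data by solving linear equations. We use three classical facts [13]: $A_\circ\in\mathcal S_n$, all zeros of $\det\tilde A_\circ$ lie in $\mathbb D$, and the maximum-entropy density $A_\circ^{-1}\Omega_\circ A_\circ^{-*}$ has moments $C$.

By Lemma 2, the map $W\mapsto C$ therefore identifies $\mathcal W_+$ affinely with the positive sequences that satisfy the linear normalization $\int|d|^2\Phi=I$.

A *prior* is a real function $S$, analytic and nonsingular in $\overline{\mathbb D}$, with $S(0)=I$. Let $\mathcal O=\mathcal S_n\times\{\Omega>0\}$. We call $(A,\Omega)\in\mathcal O$ a *solution for the prior $S$* if

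$$\Phi=V\Omega V^*,\qquad V=A^{-1}S,\tag{7}$$

has moments $C$.

For $\Sigma\in\mathcal S_n$, the $\Sigma$-interpolants correspond exactly to the solutions for $S=\Sigma/d$. One direction follows from (2). For the other, define $F$ by (6) and (7). It interpolates by Lemma 2. Moreover, the analytic function $AF=\Sigma\Omega\Sigma^*A^{-*}-AF^*$ has no Fourier coefficients beyond index $n$, so $B=2AF$ is a polynomial of degree at most $n$.

## III. Existence and uniqueness

### A. A priori estimates

Associate with a prior the linear map

$$\mathcal L(X)=\int SXS^*=\sum_{k\ge0}S_kXS_k'.$$

**Lemma 3.** *Every solution satisfies*

$$\Omega\le\Omega_\circ,\qquad \mathcal L(\Omega)=\Omega_\circ+\langle A-A_\circ,A-A_\circ\rangle,\tag{8}$$

$$\langle A-A_\circ,z^kI\rangle=\sum_{m\ge0}S_{m+k}\Omega V_m',\qquad k=1,\dots,n.\tag{9}$$

*Proof.* The function $A_\circ V$ is analytic and equals $I$ at the origin. Hence $\Omega_\circ=\int(A_\circ V)\Omega(A_\circ V)^*\ge\Omega$. Next, $\mathcal L(\Omega)=\langle A,A\rangle$, and $A-A_\circ$ is orthogonal to $A_\circ$. This proves (8). Finally, (9) follows by taking Fourier coefficients in $A\Phi=S\Omega V^*$. ∎

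If $A$ ranges over a bounded subset of $\mathcal S_n$, the inequality $|\det A(z)|\ge(1-|z|)^{\ell n}$ shows that $V$ is uniformly bounded on compact subsets of $\mathbb D$. The $S_k$ decay geometrically, so Cauchy's estimates give

$$\|S_{m+k}\Omega V_m'\|\le \mathrm{const}\cdot\rho^m\|\Omega\|\quad\text{for some }\rho<1.\tag{10}$$

This bound is also uniform over the priors $S(rz)$, $0\le r\le1$.

**Lemma 4.** *Fix $C$ and $S$, and let $(A^j,\Omega^j)$ be solutions for the priors $S(r_jz)$, $r_j\in[0,1]$. Then a subsequence of $(r_j,A^j,\Omega^j)$ converges to some $(r,A,\Omega)$ with $A$ nonsingular in $\mathbb D$. If $\Omega>0$, then $(A,\Omega)$ is a solution for $S(rz)$.*

*Proof.* The sequence is bounded by (8), and the limit $A$ is nonsingular in $\mathbb D$ by Hurwitz's theorem. By Fatou's lemma, the limiting density (7) has integrable trace. If $\Omega>0$, it follows that $A^{-1}\in L^2(\mathbb T)$, so this rational function has no poles on $\mathbb T$. Thus $(A,\Omega)\in\mathcal O$, and the moments are continuous there. ∎

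It remains to keep $\Omega$ away from the singular matrices. For $Y>0$, define

$$\delta(S,Y)^2=\max_{\|v\|_Y=1}\ \sum_{k\ge1}\min_{\alpha\in\mathbb R}\|vS_k-\alpha v\|_Y^2,\qquad \kappa(S,Y)=\max_{\|v\|_Y=1}\|v\|_{\mathcal L(Y)}.\tag{11}$$

Both numbers are unchanged when $Y$ is rescaled, and $\delta=0$ exactly when $S$ is scalar. For $\|v\|_Y=1$, write

$$vS_k=\alpha_kv+w_k,\qquad w_kYv'=0.\tag{12}$$

Then $\alpha_0=1$, $w_0=0$, $\sum\alpha_k^2\le\kappa^2$ and $\sum\|w_k\|_Y^2\le\delta^2$. The triangle inequality gives

$$\|v\|_{\mathcal L(X)}\le\kappa(S,Y)\|v\|_X+\delta(S,Y)\qquad\text{if }0\le X\le Y,\ \|v\|_Y=1.\tag{13}$$

### B. Main theorem

**Theorem 5.** *Let $\Sigma\in\mathcal S_n$, $W\in\mathcal W_+$ and $S=\Sigma/d$. If*

$$\delta:=\delta(S,\Omega_\circ)\le1,$$

*then (3) has an admissible solution. Each admissible solution $P$ yields by (4) a $\Sigma$-interpolant of degree $\operatorname{rank}P$ and satisfies*

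$$\frac{(1-\delta)^2}{\kappa(S,\Omega_\circ)^2}\,\Omega_\circ\le I-HPH'\le\Omega_\circ.\tag{14}$$

*Proof.* By (8) and (13), every solution satisfies $1\le\kappa\|v\|_\Omega+\delta$ whenever $\|v\|_{\Omega_\circ}=1$. This gives (14). In view of Lemma 1, only existence remains.

*The case $\delta<1$.* The argument here applies to any prior. Let $\mathcal M_r(A,\Omega)$ be the moments of (7) for the prior $S(rz)$. This is a smooth map from the open set $\mathcal O$ to a vector space of the same dimension, $n\ell^2+\ell(\ell+1)/2$.

Replacing $S$ by $S(rz)$ increases neither $\delta$ nor $\kappa$, so the lower bound in (14) holds for all $r$. By Lemma 4, the set

$$\{(r,A,\Omega)\in[0,1]\times\mathcal O:\ \mathcal M_r(A,\Omega)=C\}\tag{15}$$

is compact.

At $r=0$ we have $\mathcal L(\Omega)=\Omega$, and (8) shows that $(A_\circ,\Omega_\circ)$ is the only solution. Since $C\mapsto(A_\circ,\Omega_\circ)$ is a smooth inverse of $\mathcal M_0$, the Brouwer degree of $\mathcal M_0$ at $C$ is $\pm1$. By homotopy invariance [14], $\mathcal M_1$ has the same degree at $C$, and a solution exists.

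*The case $\delta=1$.* For $r<1$ the prior $S(rz)$ has $\delta\le r$, and hence has a solution. Let $(A,\Omega)$ be a limit of such solutions as $r\to1$. By Lemma 4 it suffices to prove that $\Omega>0$. Relations (8) hold in the limit, and so does (9), by (10).

Suppose that $v\Omega=0$ with $\|v\|_{\Omega_\circ}=1$. By (13), $\|v\|_{\mathcal L(\Omega)}\le1$. Then (8) forces

$$\|v\|_{\mathcal L(\Omega)}=1,\qquad vA=vA_\circ.$$

Put $f_k=vS_k\Omega$ and $y_k=\sum_mf_{m+k}V_m'$. By (9), $y_1=\dots=y_n=0$. Since $dS$ has degree at most $n$, we have $\sum_{j=0}^nd_jy_{k-j}=0$ for $k>n$. Thus $y_k=0$ for all $k\ge1$.

Both $V$ and $Z=V^{-1}$ are analytic in $\mathbb D$, and the $f_k$ decay geometrically. We may therefore rearrange the following double series:

$$0=\sum_{j\ge0}y_{k+j}Z_j'=\sum_{i\ge0}f_{k+i}\Big(\sum_{j+m=i}Z_jV_m\Big)'=f_k,\qquad k\ge1.$$

Also $f_0=v\Omega=0$. Hence $\|v\|_{\mathcal L(\Omega)}=0$, a contradiction. ∎

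In the covariance extension problem, $d=1$ and $S=\Sigma$. The hypothesis then holds, for example, if there are real numbers $\alpha_1,\dots,\alpha_n$ such that

$$\sum_{k=1}^n(\Sigma_k-\alpha_kI)\,\Omega_\circ\,(\Sigma_k-\alpha_kI)'\le\Omega_\circ.$$

### C. Uniqueness and continuation

Let $\sigma$ be a real scalar polynomial of degree at most $n$ with $\sigma(0)=1$ and no zeros in $\overline{\mathbb D}$. Put $s=\sigma/d$, and let $s_-$ and $s_+$ be the minimum and maximum of $|s|$ on $\mathbb T$. By the maximum principle, $s_-\le1\le s_+$.

**Theorem 6.** *Let $\Sigma\in\mathcal S_n$, $W\in\mathcal W_+$ and $E=(\Sigma-\sigma I)/d$. If*

$$\eta:=\max_{\mathbb T}\big\|\Omega_\circ^{-1/2}E\,\Omega_\circ^{1/2}\big\|\le\frac{s_-^2}{5s_+^2},\tag{16}$$

*then (3) has exactly one admissible solution. It depends real-analytically on $(\Sigma,W)$ where (16) is strict. The admissible solutions for $(1-\lambda)\sigma I+\lambda\Sigma$, $0\le\lambda\le1$, form an analytic curve.*

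*Proof.* We first show that the Jacobian of the moment map is nonsingular at every solution $(A,\Omega)$. The calculation extends the one for scalar priors in [7], [8].

Since $S=sI+E$, (8) gives $1\le s_+\|v\|_\Omega+\eta$ whenever $\|v\|_{\Omega_\circ}=1$. Thus

$$\Big(\frac4{5s_+}\Big)^2\Omega_\circ\le\Omega\le\Omega_\circ,\qquad \|\Omega^{-1/2}E\Omega^{1/2}\|\le\frac{s_-^2}{4s_+}\ \text{ on }\mathbb T.$$

After a constant change of coordinates we may assume that $\Omega=I$ and $\|E\|\le s_-^2/(4s_+)$. Then, in the Frobenius norm,

$$\|SXS^*-|s|^2X\|_F\le\gamma\|X\|_F,\qquad \|SS^*-|s|^2I\|\le\gamma,\qquad \gamma:=\tfrac9{16}s_-^2.$$

Let $(\dot A,\dot\Omega)$ be in the kernel of the Jacobian. Put $K=\dot AA^{-1}$, $D=-\frac12\dot\Omega$ and $Y=K+K^*+2D$. Differentiating (7) gives

$$-A\dot\Phi A^*=KSS^*+SS^*K^*+2SDS^*=|s|^2Y+Z,$$

where $\|Z\|_F\le2\gamma(\|K\|_F+\|D\|_F)$ pointwise.

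Let $\|\cdot\|_2$ be the $L^2$ Frobenius norm. Since $K(0)=0$, we have $\|Y\|_2^2=2\|K\|_2^2+4\|D\|_2^2$, and so $\|Z\|_2\le\sqrt3\,\gamma\|Y\|_2$. Now $A^*YA$ is a trigonometric polynomial of degree at most $n$, and the moments of $\dot\Phi$ vanish. Therefore

$$0=-\int\operatorname{tr}(YA\dot\Phi A^*)\ge\Big(1-\frac{9\sqrt3}{16}\Big)s_-^2\|Y\|_2^2.$$

As $9\sqrt3<16$, we obtain $Y=0$, and hence $\dot A=0$ and $\dot\Omega=0$.

By the maximum principle, the same bounds hold for all the priors $S(rz)$. Moreover, $\delta(S,\Omega_\circ)\le\eta<1$, so the set (15) is compact. By the implicit function theorem it is a finite covering of $[0,1]$. It has one point over $r=0$, and hence one over $r=1$.

The polynomials $(1-\lambda)\sigma I+\lambda\Sigma$ satisfy (16) and belong to $\mathcal S_n$, since $\eta<s_-$. The remaining assertions follow from the analytic implicit function theorem and (5). ∎

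## IV. The limits of solvability

### A. Nearly deterministic data

We now construct data for which the last term in (8) is negligible. For $N>0$ and small $\varepsilon>0$, consider the positive sequence

$$\hat C=\big(I,0,\dots,0,(I-\varepsilon N)^{1/2}\big),$$

whose prediction error covariance is $\varepsilon N$. For any density $\hat\Phi$ with these moments,

$$D_\varepsilon:=\int|d|^2\hat\Phi=\Big(\sum_kd_k^2\Big)I+2d_n(I-\varepsilon N)^{1/2}.$$

As $\varepsilon\to0$, this tends to $c_0I$ with $c_0\ge(1+d_n)^2>0$. The normalized sequence $D_\varepsilon^{-1/2}\hat C_kD_\varepsilon^{-1/2}$ therefore defines data $W^\varepsilon(N)\in\mathcal W_+$, for which

$$\Omega_\circ=\varepsilon D_\varepsilon^{-1/2}ND_\varepsilon^{-1/2}.\tag{17}$$

**Lemma 7.** *Let $\Sigma\in\mathcal S_n$ and $S=\Sigma/d$. Suppose that $N>0$ is not of the form $\mathcal L(X)$ with $X\ge0$. Then, for every sufficiently small $\varepsilon$, no data in some neighborhood of $W^\varepsilon(N)$ have a $\Sigma$-interpolant.*

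*Proof.* Otherwise, along a sequence $\varepsilon\to0$, there are solvable data arbitrarily close to $W^\varepsilon(N)$. Choose them so close that their moments are bounded, $\Omega_\circ/\varepsilon\to N/c_0$, and the Gram matrix of $zI,\dots,z^nI$ tends to $I/c_0$.

Then $A_\circ$ is bounded. By (8), $\Omega=O(\varepsilon)$ and $A$ is bounded. Now (9) and (10) give $A-A_\circ=O(\varepsilon)$, and (8) becomes

$$\mathcal L(\Omega)=\Omega_\circ+O(\varepsilon^2).$$

Any limit point $X\ge0$ of $c_0\Omega/\varepsilon$ satisfies $\mathcal L(X)=N$, a contradiction. ∎

### B. Observability indices

**Proposition 8.** *Every neighborhood of the trivial data contains a nonempty open set of data that have no $\Sigma$-interpolant for any $\Sigma\in\mathcal S_{\mathbf t}$ with unequal indices $\mathbf t$. In contrast, for each $\Sigma\in\mathcal S_n$, all data sufficiently close to the trivial data have a $\Sigma$-interpolant.*

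*Proof.* For small $\varepsilon>0$, let $W\in\mathcal W_+$ be the data of $c_1I+\varepsilon\beta I$, where $c_1=\frac12-\varepsilon\beta(0)$. Suppose that data tending to $W$ have interpolants $F^j$ with unequal indices.

Some index is less than $n$. Hence there are nonzero row polynomials $a^j$ of degree less than $n$ such that $a^jF^j$ is a polynomial of degree less than $n$. Normalize the coefficient vectors of the $a^j$ to unit length. The $F^j$ form a normal family, so along a subsequence $a^j\to a\ne0$ and $F^j\to F$ locally uniformly in $\mathbb D$.

The limit $F$ interpolates $W$, so $F-c_1I=\beta(\varepsilon I+zX)$ with $X$ analytic in $\mathbb D$. Then $a(F-c_1I)$ is a polynomial of degree less than $n$ with $n$ zeros, and it vanishes identically. Since $\varepsilon I+zX$ is nonsingular near the origin, $a=0$. This contradiction proves the first assertion.

For the trivial data, $u=0$ and $U=0$. Thus $P=0$ solves (3), and the linearization $P\mapsto P-\Gamma P\Gamma'$ is invertible because $\Gamma$ is stable. For nearby data there is a small symmetric solution. It has $A$ and $B$ close to $\Sigma$ and $\Omega$ close to $I$, so by (5) it defines a $\Sigma$-interpolant. ∎

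### C. Main results on sharpness

**Theorem 9.** *For $\Sigma\in\mathcal S_{\mathbf t}$, with arbitrary indices, the following are equivalent.*

1. *A $\Sigma$-interpolant exists for a dense set of data in $\mathcal W_+$.*
2. *Exactly one $\Sigma$-interpolant exists for every $W\in\mathcal W_+$.*
3. *The indices are equal and $\Sigma=\sigma I$ for a scalar polynomial $\sigma$.*

*Proof.* That 3 implies 2 is [1, Theorem 14], and it is also the case $E=0$ of Theorem 6. Clearly 2 implies 1.

Assume 1. The indices are equal by Proposition 8. By Lemma 7, the cone $\{\mathcal L(X):X\ge0\}$ contains every positive definite matrix. This cone is closed, because $X\le\mathcal L(X)$. Thus, for each nonzero column vector $y$, there is an $X\ge0$ with

$$yy'=X+\sum_{k\ge1}S_kXS_k'.$$

All terms are positive semidefinite. Hence $X$ is a positive multiple of $yy'$, and $S_ky\in\mathbb Ry$ for every $k$. Since $y$ is arbitrary, each $S_k$ is a multiple of $I$. ∎

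For nonscalar $\Sigma\in\mathcal S_n$, let $\chi(\Sigma)$ be the infimum of the spectral condition number $\operatorname{cond}\Omega_\circ$ over all data that have no $\Sigma$-interpolant. It is finite by Theorem 9.

**Theorem 10.** *Let $\ell\ge2$, and fix any nodes.*

1. *For each $\gamma>1$ there are $\Sigma\in\mathcal S_n$ and $W\in\mathcal W_+$ with $\delta(S,\Omega_\circ)=\gamma$ for which (3) has no admissible solution.*
2. *Let $\Sigma\in\mathcal S_n$, $\delta_0=\delta(S,I)$ and $\kappa_0=\kappa(S,I)$. If $0<\delta_0<1$, then*

$$\frac1{\delta_0^2}\le\chi(\Sigma)\le\frac{\kappa_0^4}{(1-\delta_0)^2}\cdot\frac1{\delta_0^2}.\tag{18}$$

*In particular, $\delta_0^2\chi(\Sigma)\to1$ as $\Sigma$ tends to the maximum-entropy choice $dI$ through nonscalar polynomials.*

*Proof.* Let $\varphi$ be $z/d$, scaled to unit $L^2$ norm, and let $e_1,e_2$ be the first two coordinate columns. Take $S=I+\gamma\varphi e_1e_2'$. Then $\Sigma=dS\in\mathcal S_n$, $\delta(S,I)=\gamma$, and

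$$\mathcal L(X)=X+\gamma^2X_{22}\,e_1e_1'.$$

The equation $\mathcal L(X)=I$ forces $X_{11}=1-\gamma^2<0$. Lemma 7 therefore applies with $N=I$, and by (17) the corresponding $\Omega_\circ$ is a multiple of $I$. This proves the first assertion.

By (11), $\delta(S,Y)^2\le\delta_0^2\operatorname{cond}Y$. The lower bound in (18) thus follows from Theorem 5.

For the upper bound, let the unit row $v$ attain the maximum that defines $\delta_0$, and put $N=I-(1-\theta)v'v$ with $0<\theta<1$. Suppose that $N=\mathcal L(X)$ with $X\ge0$. Then $X\le I$. For every unit row $w$ orthogonal to $v$, (13) gives $\|w\|_X\ge(1-\delta_0)/\kappa_0$. Using (12) with $Y=I$, and then the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}
\frac{\delta_0(1-\delta_0)}{\kappa_0}&\le\Big(\sum_{k\ge1}\|w_k\|_X^2\Big)^{1/2}\\
&\le\Big(\sum_{k\ge1}\|vS_k\|_X^2\Big)^{1/2}+(\kappa_0^2-1)^{1/2}\|v\|_X\\
&\le\kappa_0\|v\|_{\mathcal L(X)}=\kappa_0\sqrt\theta .
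\end{aligned}$$

Hence Lemma 7 applies whenever $\theta<\delta_0^2(1-\delta_0)^2/\kappa_0^4$. By (17), it produces unsolvable data with $\operatorname{cond}\Omega_\circ$ tending to $1/\theta$. This proves (18). Finally, $\delta_0\to0$ and $\kappa_0\to1$ as $\Sigma\to dI$. ∎

Theorem 9 has a counterpart in which the data are fixed. Its proof is given in the appendix.

**Theorem 11.** *Let $\ell\ge2$ and $W\in\mathcal W_+$. Then (3) has an admissible solution for every $\Sigma\in\mathcal S_n$ if and only if $W$ is trivial.*

## V. Some examples

Take $\ell=2$, $n=1$ and $\zeta_1=0$. The data consist of the derivative $C_1$ of $F$ at the origin, and feasibility means $\|C_1\|<1$. Here $H=I$, $J=0$, $u=C_1$, $U=0$ and $\Omega_\circ=I-C_1C_1'$. Equation (3) reads

$$P=\Sigma_1(P-P^2)\Sigma_1'+C_1C_1'.\tag{19}$$

### A. Spectral zeros at the origin

Let $\Sigma_1=\gamma e_1e_2'$ with $\gamma>0$, and let $C_1=\rho I$ with $0<\rho<1$. Then $\det\Sigma(z)=1$ and $\delta=\gamma$. The first term on the right of (19) affects only the $(1,1)$ entry, so the unique solution is

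$$P=\operatorname{diag}\big(\rho^2+\gamma^2\rho^2(1-\rho^2),\ \rho^2\big).$$

It is admissible exactly when $\gamma\rho<1$. This holds for all $\rho<1$ if and only if $\delta\le1$, in agreement with Theorems 5 and 10. The example in the introduction has $\gamma=3$ and $\rho=\frac12$.

### B. A small diagonal polynomial

Failure requires neither large coefficients nor a nontrivial Jordan block. Let $\Sigma_1=\operatorname{diag}(a,0)$ with $0<|a|<1$, and choose $C_1$ so that

$$\Omega_\circ=\begin{bmatrix}\frac14+\theta&\frac14\\[2pt] \frac14&\frac14\end{bmatrix},\qquad 0<\theta\le\frac{a^2}8.$$

For $\Omega=I-P$, (19) gives $\Omega_{12}=\Omega_{22}=\frac14$ and

$$\omega+a^2\big(\omega-\omega^2-\tfrac1{16}\big)=\tfrac14+\theta,\qquad \omega=\Omega_{11}.$$

Admissibility requires $\frac14<\omega\le1$. The left side is strictly increasing on $[\frac14,1]$ and equals $\frac14+\frac{a^2}8$ at $\omega=\frac14$. Hence there is no admissible solution, however small $a$ is.

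## VI. Concluding remarks

The unconditional existence statement of [1] holds exactly for scalar $\Sigma$. For other $\Sigma$ with equal indices, the condition $\delta\le1$ restores it with the best possible constant, and it can be checked before the equation is solved.

Two questions remain open. The condition is not necessary for an individual pair $(\Sigma,W)$, as Section V-A shows, and we have no exact test for such pairs. Also, we have proved uniqueness only under (16), whose constant we do not claim to be optimal, and not in the whole range $\delta\le1$.

## Appendix: Proof of Theorem 11

For the trivial data, $P=0$ is admissible for every $\Sigma\in\mathcal S_n$. Conversely, suppose that $W$ is nontrivial and that every $\Sigma\in\mathcal S_n$ has a $\Sigma$-interpolant. For a real row $x\ne0$, put $x^\perp=\{v:v\Omega_\circ x'=0\}$. Since $\ell\ge2$, every real row belongs to some $x^\perp$.

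*Step 1: A limiting measure.* Let $\varphi$ be a real scalar function such that $d\varphi$ is a polynomial of degree at most $n$ vanishing at the origin. Let $v\in x^\perp$. We claim that there are a positive matrix measure $\mu$ on $\mathbb T$ with moments $C$, and a real row polynomial $q$ with $\deg q\le n$ and $q(0)=0$, such that

$$g:=\varphi vA_\circ-q=0\ \text{ in }L^2(\mu),\qquad \langle wA_\circ,h\rangle_\mu=w\Omega_\circ h(0)'\tag{20}$$

for all $w\in x^\perp$ and all real row polynomials $h$.

Put $b=\Omega_\circ x'/(x\Omega_\circ x')$ and $S=I+t\varphi bv$. Since $vb=0$, we have $dS\in\mathcal S_n$ for every $t>0$. Let $(A,\Omega)$ be a solution, with density $\Phi_t$, and use this density in $\langle\cdot,\cdot\rangle$. Then

$$V^{-1}=A-t\varphi bvA,\qquad \langle V^{-1},h\rangle=\Omega h(0)'.$$

For $w\in x^\perp$, it follows that $wA=wV^{-1}$ is orthogonal to $zI,\dots,z^nI$. Hence $wA=wA_\circ$ and $w\Omega=w\Omega_\circ$. This gives the second relation in (20) for $\Phi_t$.

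Next, with $q_t=x(A-I)/t$,

$$\varphi vA_\circ-q_t=t^{-1}x(I-V^{-1}),\qquad \langle I-V^{-1},I-V^{-1}\rangle=C_0-\Omega\le C_0.$$

Thus $\varphi vA_\circ-q_t$ has norm $O(1/t)$ in $L^2(\Phi_t)$. The norm of $\varphi vA_\circ$ is bounded and the norm of $q_t$ depends only on $C$, so the coefficients of $q_t$ are bounded. As $t\to\infty$, take a subsequence along which $q_t\to q$ and $\Phi_t\,d\theta/2\pi\to\mu$ in the weak-* sense. This proves the claim.

*Step 2: The choice of $\varphi$.* The function $A_\circ/d$ is not constant, since otherwise the maximum-entropy interpolant would be $\frac12I$. It therefore has a pole, of order $\nu\ge1$, at $\xi=1/\bar\zeta$, where $\zeta$ occurs $k\ge\nu$ times among $\zeta_1,\dots,\zeta_n$. Here $\xi=\infty$ if $\zeta=0$. Put

$$\psi=\Big(\frac z{1-\bar\zeta z}\Big)^{k-\nu+1}.$$

Then $d\psi$ is a polynomial of degree at most $n$ vanishing at the origin. If $\zeta\ne0$, then $\psi A_\circ$ has a simple pole at $\xi$. If $\zeta=0$, it is a polynomial of degree exactly $n+1$.

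Suppose that $\zeta$ is real. Take $\varphi=\psi$, and choose $v$ so that it does not annihilate the leading Laurent coefficient of $\psi A_\circ$ at $\xi$. Then $(1-\zeta z)g/z$ is a nonzero polynomial of degree at most $n$ that vanishes in $L^2(\mu)$. This contradicts the positivity of $C$.

*Step 3: Nonreal nodes.* If $\zeta$ is not real, take $\varphi(z)=c\psi(z)+\bar c\,\overline{\psi(\bar z)}$ with $c\in\mathbb C$. Then

$$p=(1-\zeta z)(1-\bar\zeta z)\,g/z$$

is a real row polynomial of degree at most $n+1$ that vanishes in $L^2(\mu)$. Moreover, $p(\xi)=c\,vL$, where $L\ne0$ is the value of $(1-\zeta z)(1-\bar\zeta z)\psi A_\circ/z$ at $\xi$. We also have $A_\circ(\xi)=\gamma L$ for some $\gamma\in\mathbb C$, with $\gamma=0$ if $k>\nu$. Neither $L$ nor $\gamma$ depends on $c$, $x$ or $v$.

Taking $h=p$ in (20) gives $p(0)=\tau x$ with $\tau$ real. The polynomial $(p-\tau xA_\circ)/z$ has degree at most $n$ and is orthogonal to $I,zI,\dots,z^{n-1}I$. It therefore equals $y\tilde A_\circ$ for a real row $y$. Evaluating at $\xi$, where $\tilde A_\circ$ is nonsingular, we find

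$$c\,v\Theta=\tau\gamma\,x\Theta+y,\qquad \Theta:=L\big(\xi\tilde A_\circ(\xi)\big)^{-1}\ne0.$$

Let $Y$ be the entrywise imaginary part of $\gamma\Theta$. We have shown that

$$\operatorname{Im}(c\,v\Theta)\in\mathbb R\,xY\qquad\text{for all }c\in\mathbb C,\ x\ne0,\ v\in x^\perp.\tag{21}$$

With $c=\gamma$, this says that $vY\in\mathbb R\,xY$. Choosing $v\ne0$ produces a real row $x_0\ne0$ with $x_0Y=0$. Choosing $x=x_0$ then gives $vY=0$ for all $v\in x_0^\perp$, so $Y=0$. Now (21), with $c=1$ and $c=i$, gives $v\Theta=0$ for every real $v$. This contradicts $\Theta\ne0$. ∎
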